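# The Optimal Competitive Ratio of Copeland Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a single algorithm for finding a Copeland winner can come, on every preference matrix, to the best algorithm designed for that matrix. In ordinary bandits only logarithmic factors are lost. We show that here the loss is polynomial, and we determine it. Suppose there are $K$ arms, the error probability is $e^{-\lambda}$ with $4\ln(4K)\le\lambda\le K$, and the squared gaps differ by a factor of at most $\kappa$. Then, up to logarithmic factors, the optimal competitive ratio is
$$\min\{K/\lambda,\ (\kappa K/\lambda)^{2/3}\}.$$
In particular, at polynomially small error probability, every algorithm loses a factor of about $K^{2/3}$ even when all gaps are equal. The lower bound holds against competitors that do not know the labels of the arms. The matching algorithm needs no information about the matrix.

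## 1 Introduction

In the *dueling bandit problem*, a learner repeatedly picks two of $K$ arms and sees a noisy verdict on which is better. Preferences may be cyclic, and a standard target is then a *Copeland winner*, an arm that loses to as few others as possible.

Zoghi, Karnin, Whiteson and de Rijke [1] gave two algorithms for this target. Copeland Confidence Bound (CCB) searches for a shortlist of opponents that beat each arm, and pays an additive $K^2$ term for the search. Scalable Copeland Bandits (SCB) identifies a winner by sampling random opponents, and pays for every near-tie it meets. They ask whether the strengths of the two can be combined.

The most one could hope for is an algorithm that is, on each matrix, nearly as fast as the best algorithm for that matrix. Ordinary bandits admit such algorithms [4, 5], and the analogous goal for Copeland regret is attainable as the horizon tends to infinity [2]. We show that this hope fails unless the error probability is nearly exponentially small in $K$.

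Let $L$ be the number of losses of a winner, $\kappa$ the ratio of the largest to the smallest squared gap, and $e^{-\lambda}$ the error probability. The factor that must be lost is governed by
$$R(L,\kappa):=\min\left\{\kappa\Big(1+\frac L\lambda\Big),\ \ \frac K\lambda,\ \ K\sqrt{\frac{\kappa}{\lambda L}}\right\},\tag{1}$$
where the last term is infinite if $L=0$.

To see where the exponent $2/3$ comes from, take equal gaps and ignore logarithms. Suppose $L$ rivals each trail the winner by $\sqrt L$ losses, and each has about $L$ losses scattered among weak arms. Detecting so small a deficit requires reading a constant fraction of each rival's row, at total cost $KL$. An algorithm that knows where the losses should be needs only $L/\sqrt L$ spot checks per rival, so it pays $K+L^{3/2}$. The ratio peaks at $L=K^{2/3}$.

This paper makes two contributions:

1. We construct matrices on which every algorithm loses a factor $\Omega(R/\log K)$, for all $\kappa$ and all $2000\lambda\le L\le K/30$. The same construction gives a regret lower bound.
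2. We give an algorithm, **Competitive Copeland Identification (CCI)**, that loses only a factor $\tilde O(R)$ on every matrix. It combines shortlists, as in CCB, with random opponents, as in SCB.

## 2 Problem Setting

Comparing arms $i$ and $j$ returns $i$ with probability $p_{ij}=1-p_{ji}$, independently of the past. As in [1], there are no ties: $\Delta_{ij}:=|p_{ij}-\frac12|>0$ for $i\ne j$. Arm $j$ *beats* $i$ if $p_{ji}>\frac12$. Let $\ell_i$ be the number of arms that beat $i$, and let $L:=\min_i\ell_i$, which is called $L_C$ in [1]. The Copeland winners are the arms with $\ell_i=L$. The regret of comparing $i$ and $j$ is $(\ell_i+\ell_j-2L)/(K-1)$.

We call $k_{ij}:=\Delta_{ij}^{-2}$ the *price* of a pair. We write $u$ for the smallest price in the matrix $\mathbf P=[p_{ij}]$ and $\kappa u$ for the largest.

An algorithm is *$\delta$-correct* if, on every matrix, it stops almost surely and returns a Copeland winner with probability at least $1-\delta$. Its expected number of comparisons is $Q(\mathcal A,\mathbf P)$. We put $\lambda:=\ln(1/\delta)$ and assume throughout that
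$$4\ln(4K)\le\lambda\le K.$$

**Definition 1.** Let $\mathrm{OPT}(\mathbf P):=\inf_{\mathcal A}\max_\pi Q(\mathcal A,\mathbf P^\pi)$, where $\mathcal A$ ranges over $\delta$-correct algorithms and $\mathbf P^\pi$ over relabelings of $\mathbf P$. The **competitive ratio** of $\mathcal A$ on a class of matrices is the supremum of $Q(\mathcal A,\mathbf P)/\mathrm{OPT}(\mathbf P)$ over the class.

**Remark 2.** Omitting the maximum over $\pi$ gives a stronger competitor, which knows the labels too. Both our lower and our upper bound hold for either competitor.

The notation $O,\Omega$ hides absolute constants, and $\tilde O$ also hides a fixed power of $\log(K/\min_{i\neq j}\Delta_{ij})$.

## 3 Related Work

The identification bound stated for SCB is $O(\kappa uK(L+\log K)\lambda)$ [1, §5.2]. Komiyama, Honda and Nakagawa [2] found the asymptotically optimal Copeland regret, and the list cost in Definition 3 below solves a linear program from their paper. Bengs, Haddenhorst and Hüllermeier [3] proved matrix-specific lower bounds for identification. These lower bounds apply even to an algorithm designed for the matrix, so they cannot show what is lost by not knowing it.

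For noiseless tournaments, Beretta et al. [6] proved that the worst-case cost is $\Theta(KL)$. Our hard matrices borrow their layout, a regular block of strong arms with losses hidden among weak arms. They do not consider matrix-specific competitors.

The closest work concerns Condorcet winners. Karnin [7] separated searching for evidence from verifying it, and CCI follows that design. Saad, Thuot and Verzelen [8] proved that locating a strong opponent can cost much more than verifying it. This is the mechanism behind the term $K/\lambda$ in (1). It requires unequal gaps, since $R(0,1)=1$. To our knowledge, no competitive ratio for Copeland winners has been determined before.

Competitors that know an instance up to relabeling appear in ordinary bandits [5], Borda dueling bandits [9] and decision trees [10]. Our use of identifiers built into the instance is in the spirit of [10]. We also use sequential halving [4] and randomized verification of certificates [12]. Inequality (4) is a form of Lee and Valiant's lower bound for estimating a mixture of coins [11], for which we give a short direct proof.

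## 4 Method

We describe the evidence that identifies a winner, then matrices in which this evidence is hard to find, and finally the algorithm.

### 4.1 Certificates and Audits

**Definition 3.** A *list* is a set $D$ of claims of the form "$j$ beats $i$", each with a label $k_e\ge1$. Its *cost* for a target $1\le t\le|D|$ is
$$\frac{\sum_{e\in D}k_e}{|D|-t+1}.$$
Let $c(D,t)$ be the least cost of a sublist of $D$, with $c(D,0)=0$ and $c(D,t)=\infty$ for $t>|D|$.

A *certificate* consists of an arm $w$, an integer $0\le\theta<K$, a list of wins of $w$ with target $K-1-\theta$, and, for each $i\neq w$, a list of losses of $i$ with target $\theta$. Lists with target $0$ are omitted. The cost of a certificate is the sum of the costs of its lists. Let $V=V(\mathbf P)$ be the least cost of a certificate whose claims are true and are labeled by their prices.

If each list contains at least its target number of true claims, then $w$ is a winner. The following procedures find and check claims. They have parameters $\eta\le\frac12$ and $\Lambda\ge1$.

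- To **test** a pair at scale $k\ge1$, compare it $\lceil8k\ln(2/\eta)\rceil$ times. Declare the empirical winner if the empirical frequency is at least $1/(2\sqrt k)$ away from $\frac12$. The test is *accurate* if this frequency differs from its mean by less than $1/(4\sqrt k)$.
- To **resolve** a pair with cap $\sigma$, test it at scales $1,2,4,\dots$ until a winner is declared or a scale of at least $\sigma$ has been used. Label a declaration by $16$ times its scale.
- To **audit** a list with target $t$, draw $\lceil2\Lambda|D|/(|D|-t+1)\rceil$ claims uniformly with replacement, and test each at the scale of its label. The list passes if every test declares the claimed outcome. A certificate passes if all its lists do.

### 4.2 The Hard Matrices

Fix $0<\Gamma\le\frac14$, $1\le\kappa\le K/\lambda$ and an integer $L$ with $2000\lambda\le L\le K/30$. Put $u=\Gamma^{-2}$ and
$$a=\Big\lceil\sqrt{\tfrac{L}{2000\kappa\lambda}}\Big\rceil,\quad d=18a\lceil\lambda\rceil,\quad h=6ad,\quad b=\lceil\log_2K\rceil,\quad m=2(L-b-h+2d)-1.$$
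Since $a^2\le L/(500\lambda)$ and $b\le\lambda$, we have $h+b\le L/2$ and $L\le m\le2L$.

The arms are a *leader* $w$, $m$ *rivals*, $b$ pairs of *anchors*, one *marker*, and a *field* consisting of the remaining $f\ge0.9K$ arms. Pairs of a rival and a field arm have gap $\Gamma/\sqrt\kappa$. All other pairs have gap $\Gamma$. The outcomes are as follows.

1. The leader beats every rival and loses to exactly $L-b$ fixed field arms.
2. Each rival loses to $(m-1)/2$ other rivals. Within the field, each arm's numbers of wins and losses differ by at most one.
3. The marker beats the anchors and loses to all other arms. The anchors are linearly ordered among themselves.
4. The leader, rivals and field arms receive distinct words in $\{0,1\}^b$. The field's words come in complementary pairs, with at most one left over. Each of these arms loses to exactly one anchor of the $t$-th pair, selected by bit $t$ of its word.
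5. Rival $i$ loses to a set $H_i$ of field arms and beats the rest of the field.

Only the sets $H_i$ vary. We have
$$\ell_w=L,\qquad \ell_i=L+|H_i|-(h-2d)\quad\text{for each rival }i.\tag{2}$$
Every other arm has at least $f/2-1\ge0.4K$ losses of price $u$. Call the matrix *typical* if $\big||H_i|-h\big|\le d$ for every rival. In a typical matrix, $w$ is the unique winner.

### 4.3 Competitive Copeland Identification (CCI)

CCI alternates between two procedures, each of which returns an arm or gives up. The first looks for a cheap certificate, given a guess $B$ of $V$.

**Algorithm 1: Shortlist Search.** Input: $B$.

1. Set $t_i=0$ for all arms. Throughout, keep for each pair the declaration with the smallest label.
2. For $s=2^{\lceil\log_2K\rceil},\dots,4,2,1$, select the $\min\{2s,K\}$ arms with the smallest $t_i$ and resolve all their pairs with cap $B/s$. For each selected arm, set $t_i$ to the largest $t$ with $c(\text{declared losses of }i,\,t)\le32B/s$.
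3. For each arm, resolve without a cap, one at a time, its pairs that are not declared to be its losses. Move to the next arm when the sum of the scales used would exceed $4B$.
4. Audit the cheapest certificate formed from the declarations, if there is one. Return its arm if it passes, and otherwise give up.

The second procedure takes a guess $U$ of the largest price. It lists the cheap losses of an arm and estimates the number of expensive ones by sampling.

**Algorithm 2: Scan and Sample.** Input: $U$. To *evaluate* arm $i$ at level $n$:

- (a) If $nU\ge K$, test all pairs of $i$ at scale $nU/K$, and let $D_i$ be the set of arms declared to beat $i$. Otherwise let $D_i=\varnothing$.
- (b) If $D_i\ne\varnothing$, test $i$ at scale $U$ against $n$ independent uniform members of $D_i$. If all are declared to beat $i$, let $t=\lceil|D_i|(1-2\Lambda/n)_+\rceil$. In every other case let $t=0$.
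- (c) Draw $n$ independent uniform arms, and test $i$ at scale $U$ against those outside $D_i\cup\{i\}$. If $X$ tests declare a loss for $i$, let
$$t'=\Big\lceil\big(\sqrt{KX/n}-\sqrt{K\Lambda/n}\big)_+^2-\tfrac14\Big\rceil,\qquad\underline\ell_i=t+t'.$$

Evaluate every arm at level $1$, and then repeat:

1. Pick an arm $i$ with the smallest $\underline\ell_i$.
2. If its level is at least $K$ and $\underline\ell_i\ge|D_i|$, audit the list claiming that $i$ beats every arm outside $D_i\cup\{i\}$, with labels $U$ and target equal to its length. Return $i$ if the list passes, and otherwise give up.
3. Otherwise, double the level of $i$ and evaluate it again.

**Algorithm 3: CCI.** Input: $K,\delta$. In epochs $r=1,2,\dots$:

1. Set $\Lambda=2\lambda+r$ and $\eta=2^{-r}/(16K)$.
2. Run Algorithms 1 and 2 afresh on each input in $\{2,4,\dots,2^r\}$. Abandon a run if its number of comparisons, or a level, would exceed $2^r$.
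3. Stop as soon as a run returns an arm, and output that arm.

## 5 Theoretical Results

### 5.1 The Lower Bound

The lower bound rests on two lemmas about the matrices of §4.2, proved in Appendices B and C. The first says that no algorithm is fast on all of them. The second says that each of them has a fast algorithm.

**Lemma 4.** Every $\delta$-correct algorithm has $Q(\mathcal A,\mathbf P)=\Omega(\kappa uKL)$ on some typical matrix.

**Lemma 5.** Every typical matrix has $V=O(u(K+\kappa La))$. For each $\lambda'\in[\lambda,K]$, some $e^{-\lambda'}$-correct algorithm makes $O(\lambda'V\log K)$ comparisons in expectation on every relabeling of that matrix.

**Theorem 6.** Let $0<\Gamma\le\frac14$, $\kappa\ge1$, and let $L$ be an integer with $2000\lambda\le L\le K/30$. For every $\delta$-correct $\mathcal A$ there is a matrix with all gaps in $[\Gamma/\sqrt\kappa,\Gamma]$, whose unique winner has $L$ losses, such that
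$$Q(\mathcal A,\mathbf P)=\Omega\!\left(\frac{R(L,\kappa)}{\log K}\right)\mathrm{OPT}(\mathbf P).$$

*Proof.* We have $R(L,\kappa)=K/\lambda$ for all $\kappa\ge K/\lambda$, so we may assume $\kappa\le K/\lambda$. Since $1/a\ge\frac12\min\{1,\sqrt{\kappa\lambda/L}\}$ and $L\ge\lambda$, every typical matrix satisfies
$$\frac{\kappa uKL}{\lambda V}=\Omega\Big(\min\Big\{\frac{\kappa L}\lambda,\frac K{\lambda a}\Big\}\Big)=\Omega(R(L,\kappa)).\tag{3}$$
Take the matrix from Lemma 4 and apply Lemma 5 with $\lambda'=\lambda$. ∎

Lemma 4 also shows that SCB's bound is tight on this family up to the factor $\lambda$. The comparisons it forces involve weak arms, which gives the following consequence, proved in Appendix B.

**Corollary 7.** In the setting of Theorem 6, let $\delta=T^{-1/4}$. Suppose an algorithm has expected regret at most $\sqrt T$ at horizon $T$ on every matrix with gaps in $[\Gamma/\sqrt\kappa,\Gamma]$. Then on one such matrix its expected regret is $\Omega(R(L,\kappa)\,V\log T)$. On every relabeling of that matrix, committing to the output of a suitable $(1/T)$-correct algorithm gives expected regret $O(V\log K\log T)$.

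### 5.2 The Upper Bound

We first show that every competitor must pay for a certificate. The proof is in Appendix D.

**Lemma 8.** Every $\delta$-correct algorithm has $Q(\mathcal A,\mathbf P)\ge\lambda V(\mathbf P)/192$ on every matrix.

Call epoch $r$ *large for $W$* if $2^r\ge W(r+\ln K)^C$, where $C$ is a sufficiently large absolute constant. The next two lemmas are proved in Appendices E and F.

**Lemma 9.** On any input, Algorithm 1 returns a non-winner with probability at most $e^{-\Lambda}$. In an epoch that is large for $KV$, the run with $V\le B<2V$ returns a winner with probability at least $3/4$.

**Lemma 10.** On any input in epoch $r$, Algorithm 2 returns a non-winner with probability at most $5Kre^{-\Lambda}$. The run with $\kappa u\le U<2\kappa u$ returns a winner with probability at least $3/4$ if either

- (i) the epoch is large for $\kappa(L+\lambda)V$, or
- (ii) $L\ge\kappa\lambda$ and the epoch is large for $KV\sqrt{\kappa\lambda/L}$.

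**Theorem 11.** CCI is $\delta$-correct. For every matrix $\mathbf P$ and every $\delta$-correct $\mathcal A$,
$$Q(\mathrm{CCI},\mathbf P)\le\tilde O(R(L,\kappa))\cdot Q(\mathcal A,\mathbf P).$$

*Proof.* Epoch $r$ has $2r$ runs, so the error probability is at most $\sum_r10Kr^2e^{-2\lambda-r}\le20K\delta^2\le\delta$. Let
$$W=\lambda VR(L,\kappa)=\min\big\{\kappa(L+\lambda)V,\ KV,\ KV\sqrt{\kappa\lambda/L}\big\}.$$
The third term matters only if $L\ge\kappa\lambda$. There is an $r_0$ with $2^{r_0}=\tilde O(W)$ such that all epochs $r\ge r_0$ are large for $W$. By Lemmas 9 and 10, each such epoch ends the algorithm with probability at least $3/4$. The expected cost is therefore at most
$$\sum_r2r\,2^r4^{-(r-r_0)_+}=\tilde O(W),$$
and Lemma 8 completes the proof. ∎

**Corollary 12.** Let $0<\Gamma\le\frac14$ and $\kappa\ge1$, and put $\rho=\min\{K/\lambda,(\kappa K/\lambda)^{2/3}\}$. On the matrices with gaps in $[\Gamma/\sqrt\kappa,\Gamma]$, the optimal competitive ratio is $\Omega(\rho/\log K)$ and $\tilde O(\rho)$.

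*Proof.* Write $N=K/\lambda$, and note that $R$ is nondecreasing in $\kappa$ and at most $N$. If $L\le\lambda$, then $R\le\min\{2\kappa,N\}\le2\rho$. Otherwise
$$R\le(2\kappa L/\lambda)^{1/3}\big(N\sqrt{\kappa\lambda/L}\big)^{2/3}\le2(\kappa N)^{2/3}.$$
Theorem 11 now gives the upper bound.

For the lower bound, apply Theorem 6 with $\kappa'=\min\{\kappa,\sqrt N\}$ and $L=\lceil2000\lambda N^{2/3}\kappa'^{-1/3}\rceil$. Then $R(L,\kappa')=\Omega((\kappa'N)^{2/3})=\Omega(\rho)$. The condition $L\le K/30$ holds once $N$ exceeds an absolute constant. For smaller $N$ it suffices that the ratio is at least $1$, since the class is closed under relabeling. ∎

## 6 Conclusion

No refinement of CCB or SCB can identify Copeland winners nearly optimally on every matrix, unless the error probability is nearly exponentially small. The unavoidable loss is about $(K/\lambda)^{2/3}$ for equal gaps. It grows with the spread of the gaps until it reaches $K/\lambda$ at $\kappa=\sqrt{K/\lambda}$. A combination of shortlists and random opponents attains this loss throughout.

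We have not determined the logarithmic factors. For regret we have proved only a lower bound, and the optimal ratio may be larger because comparisons between strong arms incur little regret. The competitive ratio for the approximate winners of [1] also remains open.

# Appendix

## A Background Material

We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli distributions.

**Tests.** By Hoeffding's inequality, a test is accurate with probability at least $1-\eta$. An accurate test at scale $k$ makes a declaration if $k_{ij}\le k$. Any declaration it makes is true and implies $k_{ij}\le16k$.

Hence, when tests are accurate, resolving with cap $\sigma\ge1$ succeeds if $k_{ij}\le\sigma$. Any label it produces lies in $[k_{ij},32k_{ij}]$, and the scales it uses sum to at most $4\min\{k_{ij},\sigma\}$.

**Audits.** If a list has fewer than $t$ true claims, each draw rejects it with probability at least $(|D|-t+1)/(2|D|)$. It therefore passes with probability at most $e^{-\Lambda}$. Every certificate for a non-winner contains such a list.

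A list of true claims whose labels are at least their prices passes whenever its tests are accurate. The expected number of comparisons in any audit is $O(\Lambda\ln(2/\eta))$ times the cost of what is audited.

**Certificates.** We use three facts.

- **F1.** $c(D,t)$ is nondecreasing in $t$, and a certificate with true claims has $\theta\ge\ell_w\ge L$.
- **F2.** $(K-1)u\le V\le K^2\kappa u$. For the lower bound, if $\theta=0$ then the list of $w$ costs at least $(K-1)u$, and otherwise each of the other $K-1$ lists costs at least $u$. For the upper bound, use full lists with $\theta=L$.
- **F3.** Every label in a sublist attaining $c(D,t)$ is at most $c(D,t)$. If the sublist has $t$ elements, its cost is the sum of its labels. If it has more, deleting a label greater than the cost would lower the cost.

**Binomial tails.** The Chernoff bound and $\mathrm{kl}(x,q)\ge(\sqrt x-\sqrt q)^2$ imply that, for $X\sim\mathrm{Bin}(n,q)$, each of the events $\pm(\sqrt{X/n}-\sqrt q)>\sqrt{\Lambda/n}$ has probability at most $e^{-\Lambda}$. Also, a binomial variable with mean $\mu\ge d$ deviates from its mean by at least $d$ in a given direction with probability at most $e^{-d^2/(3\mu)}$.

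## B Proofs of Lemma 4 and Corollary 7

Let $p=h/f\le\frac12$ and $\beta=3d/h=1/(2a)\le\frac12$. Under $\mathbb P_0$, each field arm belongs to each $H_i$ independently with probability $p$. The law $\mathbb P_i$ is the same, except that the probability for rival $i$ is $p'=(1-\beta)p$, so that $|H_i|$ has mean $h-3d$.

We have $d^2/(3h)\ge\lambda$. Hence the matrix is typical with $\mathbb P_0$-probability at least $1-2m\delta$. By (2), $w$ is a winner with $\mathbb P_i$-probability at most $\delta$.

**The information in one row.** Consider any procedure that makes a bounded number of comparisons, and include its random choices in its transcript. Let $N_{ij}$ count the comparisons between rival $i$ and field arm $j$, and let $N_i=\sum_jN_{ij}$. We claim that the laws of the transcript satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{72\beta^2p}{\kappa u}\,\mathbb E_0N_i.\tag{4}$$

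Let $Z_j$ be the likelihood ratio of the outcomes on the pair $(i,j)$, for $j\in H_i$ against $j\notin H_i$. The prior and the likelihood both factor over pairs. Therefore
$$q_j:=\mathbb P_0(j\in H_i\mid\text{transcript})=\frac{pZ_j}{pZ_j+1-p}$$
and
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_j\frac{p'Z_j+1-p'}{pZ_j+1-p}=\prod_j\Big(1-\beta\,\frac{q_j-p}{1-p}\Big).$$
Since $\mathbb E_0q_j=p$ and $-\ln(1-y)\le y+y^2$ for $y\le\frac12$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\beta^2\sum_j\mathbb E_0(q_j-p)^2.\tag{5}$$

For $0<x\le1/p$ we have
$$x-1-\ln x\ge\frac{(x-1)^2}{2\max\{1,x\}}\ge\frac{p(x-1)^2}2.$$
Let $\nu_1$ and $\nu_0$ be the laws of the transcript under $\mathbb P_0$ given $j\in H_i$ and $j\notin H_i$, respectively. Take $x=q_j/p=d\nu_1/d\mathbb P_0$. Convexity of KL and Wald's identity give
$$\frac{\mathbb E_0(q_j-p)^2}{2p}\le\mathrm{KL}(\mathbb P_0\|\nu_1)\le(1-p)\,\mathrm{KL}(\nu_0\|\nu_1)\le\frac{9}{\kappa u}\,\mathbb E_0N_{ij}.$$
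The last step uses $\mathrm{kl}(\frac12+\Delta,\frac12-\Delta)\le9\Delta^2$ for $\Delta\le\frac14$, and $(1-p)\mathbb E_{\nu_0}N_{ij}\le\mathbb E_0N_{ij}$. Substituting into (5) proves (4).

**From an event to a cost.** Suppose an event $\mathcal E$ of the transcript satisfies
$$\mathbb P_0(\mathcal E)\ge\tfrac12\quad\text{and}\quad\mathbb P_i(\mathcal E)\le2\delta\ \text{ for every rival }i.\tag{6}$$
By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\frac12\ln\frac1{2\delta}-\ln2\ge\lambda/4$. Since $\beta^2p=27\lceil\lambda\rceil/f$, inequality (4) gives $\mathbb E_0N_i=\Omega(\kappa uK)$. Summing over the $m\ge L$ rivals,
$$\mathbb E_0\sum_iN_i=\Omega(\kappa uKL).\tag{7}$$

*Proof of Lemma 4.* Let $Q$ be the largest expected cost of the algorithm on a typical matrix. We may assume it is finite. Halt the algorithm after $\lfloor4Q\rfloor$ comparisons, and let $\mathcal E$ be the event that it has returned $w$.

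By Markov's inequality, $\mathbb P_0(\mathcal E)\ge1-2m\delta-\delta-\frac14\ge\frac12$. Correctness gives $\mathbb P_i(\mathcal E)\le2\delta$. Thus (7) yields $4Q=\Omega(\kappa uKL)$. ∎

*Proof of Corollary 7.* As before, assume $\kappa\le K/\lambda$. Let $Q$ be the largest expected regret on a typical matrix. On such a matrix, each rival–field comparison incurs regret at least $1/3$, and each comparison other than $(w,w)$ incurs at least $1/K$.

Halt the algorithm if $\sum_iN_i$ is about to exceed $24Q$. Let $\mathcal E$ be the event that it is not halted and plays $(w,w)$ more than $T/2$ times. By Markov's inequality,
$$\mathbb P_0(\mathcal E)\ge1-2m\delta-\tfrac18-2K/\sqrt T\ge\tfrac12.$$
If $w$ is not a winner, $\mathcal E$ entails regret at least $T/K$. Hence $\mathbb P_i(\mathcal E)\le\delta+K/\sqrt T\le2\delta$. Now (7) and (3) give the lower bound. The last assertion follows from Lemma 5 with $\lambda'=4\lambda$, since a wrong output adds at most $2T$ to the regret. ∎

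## C Proof of Lemma 5

**The certificate.** Take the leader and $\theta=L$. The list of the leader's wins costs at most $Ku$. Each field arm, anchor and marker has at least $2L$ losses of price $u$, and their list costs at most $2u$.

A rival has at least $L+d$ losses. At most $L$ of them are outside the field, and at most $2h$ are in it. Since $L\le2000\kappa\lambda a^2$, the list of all its losses costs at most
$$\frac{Lu+2h\kappa u}{d}=O(\kappa ua).$$
There are at most $2L$ rivals, so $V=O(u(K+\kappa La))$.

**The algorithm.** Use $\eta=K^{-6}$ and $\Lambda=\lambda'+\ln2$.

1. Find the marker. Against a uniformly random opponent, the marker loses with probability at least $\frac12+0.9\Gamma$. Every other arm loses with probability at most $\frac12+0.2\Gamma$, because the field contains at least $0.9K$ arms and the arm's losses there exceed its wins by at most one. Thus $O(u\log K)$ comparisons per arm identify the marker with probability at least $1-K^{-3}$.
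2. Test the marker's pairs at scale $u$ to find the anchors. Then test every pair involving an anchor at scale $u$. This reveals the order of the anchors and all the words, and hence the relabeling.
3. Audit an optimal certificate of $\mathbf P$ under this relabeling, and return its arm if it passes.
4. If decoding or the audit fails, test every pair at scales $2^j\kappa u$, for $j=0,1,\dots$, with error parameters $e^{-\lambda'}2^{-j}/(2K^2)$, until it is declared. Return a winner of the declared tournament.

On any matrix, this algorithm stops almost surely, and Steps 3 and 4 each return a non-winner with probability at most $e^{-\lambda'}/2$.

Steps 1–3 cost $O(uK\log^2K+\lambda'V\log K)$ in expectation, which is $O(\lambda'V\log K)$ by F2. They perform $O(K^3)$ tests. On a relabeling of $\mathbf P$, Step 4 is therefore reached with probability $O(K^{-3})$. Each of its tests then makes a declaration with probability at least $7/8$, so its expected cost is $O(K^2\kappa u\lambda')$. As $\kappa\le K$, it contributes only $O(u\lambda')$. ∎

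## D Proof of Lemma 8

Let $Q=Q(\mathcal A,\mathbf P)<\infty$. By Markov's inequality and correctness, there is a winner $w$ for which the event
$$\mathcal E=\{\mathcal A\text{ returns }w\text{ within }2Q\text{ comparisons}\}$$
has probability at least $1/(4K)$. Halt $\mathcal A$ after $\lfloor 2Q\rfloor$ comparisons. Let $N_e$ count its comparisons of the pair $e$, and give $e$ the weight
$$x_e=\frac{24\,\mathbb E[N_e\mid\mathcal E]}{\lambda k_e}.$$
Then $\sum_ex_ek_e\le48Q/\lambda$.

**Step 1: if reversing a set $F$ of pairs makes $w$ a non-winner, then $F$ has weight at least $1$.** Obtain $\mathbf P'$ by reversing each pair in $F$ and halving its gap. The $\chi^2$-divergence of the old outcome of $e$ from the new one is at most $(3\Delta_e/2)^2/(3/16)=12/k_e$.

Let $Z$ be the likelihood ratio of $\mathbf P$ against $\mathbf P'$, and let $Y=12\sum_{e\in F}N_e/k_e$. Under $\mathbf P$ the process $Ze^{-Y}$ is a supermartingale, so $\mathbb E[Ze^{-Y}]\le1$. Correctness on $\mathbf P'$ gives $\mathbb E[Z^{-1}\mathbf 1_{\mathcal E}]\le\delta$. By Cauchy–Schwarz, $\mathbb E[e^{-Y/2}\mathbf 1_{\mathcal E}]\le\sqrt\delta$. Jensen's inequality now yields
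$$\mathbb E[Y\mid\mathcal E]\ge\lambda-2\ln(4K)\ge\lambda/2,$$
which is the claim.

**Step 2: choosing $\theta$.** Let $F_1$ be a largest set of wins of $w$ with weight less than $\frac12$, and put $\theta=\ell_w+|F_1|$. By maximality, any set of wins of $w$ whose removal leaves fewer than $K-1-\theta$ has weight at least $\frac12$.

For $i\ne w$, let $F_2$ be a set of losses of $i$ whose removal leaves fewer than $\theta$. After reversing $F_1\cup F_2$, arm $w$ has at least $\theta$ losses and $i$ has fewer. By Step 1, $F_2$ also has weight at least $\frac12$.

**Step 3: the cost of each list.** Let $D$ be the wins of $w$ or the losses of another arm, and let $t\ge1$ be its target. By Step 2, $|D|\ge t$. For $z\ge0$, put $D_z=\{e\in D:x_e>z\}$. Then
$$\sum_{e\in D}x_ek_e=\int_0^\infty\sum_{e\in D_z}k_e\,dz\ \ge\ c(D,t)\int_0^\infty(|D_z|-t+1)_+\,dz.$$
The last integral is the total weight of all but the $t-1$ heaviest elements of $D$, which is at least $\frac12$ by Step 2.

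Each pair occurs in at most two lists. Summing over the lists gives $V/2\le2\sum_ex_ek_e\le96Q/\lambda$. ∎

## E Proof of Lemma 9

The error bound follows from the final audit. For the second claim, a run performs at most $2^r$ tests, so all are accurate with probability at least $15/16$. We work on this event. Let $(w,\theta)$ belong to an optimal certificate, and let $c_i$ be the cost of the list of arm $i$ in it. Thus $\sum_ic_i\le B$.

**The lists of losses.** Call an arm *open* if $t_i<\theta$. We show by induction that every open arm is selected at every stage of Step 2. At the first stage all arms are selected.

Suppose $i\ne w$ is selected at stage $s$ and $c_i\le B/s$. By F3, its whole optimal list is resolved, with labels at most $32$ times the prices. Hence $t_i\ge\theta$ afterwards. Fewer than $s$ arms have $c_i>B/s$, and the $t_i$ never decrease. So at most $s$ arms, counting $w$, remain open. They have the smallest $t_i$ and are all selected at stage $s/2$.

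After stage $1$, no arm other than $w$ is open. Charge each arm to the last stage at which it was selected. The declared losses then supply lists with target $\theta$ for all $i\ne w$, of total cost at most $\sum_s2s\cdot32B/s=O(B\log K)$.

**The list of wins.** If $w$ is open before stage $1$, its pairs are resolved with cap $B$. By F3, this finds its optimal list.

Otherwise $\theta\le t_w\le\ell_w\le\theta$. All losses of $w$ have then been declared, and its optimal list consists of all its wins, whose prices sum to at most $B$. Step 3 resolves all of them. In both cases we obtain a list of cost at most $32B$.

**The total cost.** Steps 2 and 3 make $O(KB\log K\ln(2/\eta))$ comparisons. By Markov's inequality, the draws of the audit call for $O(\Lambda B\log K\ln(2/\eta))$ comparisons with probability at least $15/16$. We have $\Lambda\le3rK$ and $\ln(2/\eta)=O(r+\ln K)$. In an epoch that is large for $KV$, the run is therefore not abandoned, and the audit passes. ∎

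## F Proof of Lemma 10

**Correctness.** Consider one evaluation of arm $i$, and condition on $D_i$. Suppose fewer than $|D_i|(1-2\Lambda/n)$ members of $D_i$ beat $i$. Then all tests in (b) declare a loss with probability at most $(1-\Lambda/n)^n\le e^{-\Lambda}$. So, except with this probability, $t$ is at most the number of true losses in $D_i$.

Let $y$ be the number of losses of $i$ outside $D_i$, and let $\mu=\mathbb E[KX/n]$. Then $\mu\le y+K\eta\le y+\frac14$. By the binomial tail bound, $t'\le y$ except with probability $e^{-\Lambda}$. Hence $\underline\ell_i\le\ell_i$ except with probability $2e^{-\Lambda}$.

There are at most $K(r+1)$ evaluations and one audit. If none errs and $i$ is returned, then $\ell_i\le|D_i|\le\underline\ell_i\le\underline\ell_j\le\ell_j$ for all $j$. The error probability is at most $(2K(r+1)+1)e^{-\Lambda}\le5Kre^{-\Lambda}$.

**Accuracy of an evaluation.** Now let $\kappa u\le U<2\kappa u$, so that also $\mu\ge y-\frac14$. With probability at least $1-\frac1{16}-2K(r+1)e^{-\Lambda}\ge\frac34$, all tests are accurate and both binomial tail bounds hold in every evaluation. We work on this event.

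Write $v=K\Lambda/n$, and let $y_i(n)$ be the number of losses of $i$ with price greater than $nU/K$. The set $D_i$ contains only true losses, and $y\le y_i(n)$. Moreover,
$$t\ge|D_i|-2\Lambda\ell_i/n,\qquad t'\ge(\sqrt\mu-2\sqrt v)_+^2-\tfrac14\ge\mu-4\sqrt{v\mu}-\tfrac14.$$
It follows that
$$0\le\ell_i-\underline\ell_i\le\frac{2\Lambda\ell_i}n+\frac12+4\sqrt{v\,(y_i(n)+1)}.\tag{8}$$
If $n\ge K$, then $D_i$ is exactly the set of arms that beat $i$, and the last two terms can be omitted.

**Sufficient levels.** Put $G_i=\ell_i-L+1$. Call a level $n$ *sufficient* for $i$ if $n\ge16\Lambda\ell_i/G_i$ and either
$$n\ge K\qquad\text{or}\qquad\frac{K\Lambda}n\,(y_i(n)+1)\le\Big(\frac{G_i}{64}\Big)^2.\tag{9}$$
Let $n_i$ be the least sufficient positive integer. All larger levels are sufficient too, and $n_i=O(\Lambda K)$.

The arm picked in Step 1 always has $\underline\ell_i\le L$. A non-winner has $G_i\ge2$, so at a sufficient level (8) gives $\ell_i-\underline\ell_i\le3G_i/16+\frac12<G_i-1$. Thus $\underline\ell_i>L$, and the arm is never picked again.

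For a winner, (9) forces $n\ge K$. At a sufficient level $\ell_i-\underline\ell_i\le\frac18$, so $\underline\ell_i=|D_i|=L$ by integrality. Picking it then starts the audit. Whenever the audit starts, $D_i$ is exact, so the audit passes.

No arm therefore goes beyond level $2n_i$, and the run returns a winner after
$$O\Big(U\ln(2/\eta)\Big(\Lambda K+\sum_in_i\Big)\Big)\tag{10}$$
comparisons, provided this number is below $2^r$.

**Comparison with $V$.** Let $w$ be the arm of an optimal certificate, and let $c_i=c(\text{losses of }i,L)$, with prices as labels. By F1, $\sum_{i\ne w}c_i\le V$. If $L\ge1$, then $x/(x-L+1)$ is nonincreasing for $x\ge L$, so
$$c_i\ge u\ell_i/G_i\ge uL/G_i.\tag{11}$$
If $L=0$, then $\ell_i/G_i\le1$. In either case, F2 gives $\sum_i\ell_i/G_i\le K+V/u=O(V/u)$.

*Case (i).* Any $j$ arms have $\binom j2$ losses among themselves, so the $j$-th smallest $\ell_i$ is at least $(j-1)/2$. This is the counting argument of [1, §5.2]. At most $4L+1$ arms therefore have $\ell_i\le2L$, and each has $n_i=O(K+\Lambda\ell_i/G_i)$.

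The other arms have $G_i\ge(\ell_i+1)/2$. Since $y_i(n)\le\ell_i$, they have $n_i=O(K\Lambda/(\ell_i+1))$, and these terms sum to $O(K\Lambda\log K)$. Using $K=O(V/u)$, we see that (10) is
$$O\big(\kappa V(L+\Lambda\log K)\ln(2/\eta)\big).$$

*Case (ii).* A sublist attaining $c_i$ has total price at most $c_iG_i$, and omits at most $G_i-1$ losses of $i$. Therefore
$$y_i(n)+1\le G_i\Big(1+\frac{c_iK}{nU}\Big).$$
By (11), the second condition in (9) holds once
$$\frac{K\Lambda}n\Big(1+\frac{c_iK}{nU}\Big)\le\frac{uL}{4096\,c_i}.$$
Also by (11), $n\ge16\Lambda\ell_i/G_i$ holds once $n\ge16\Lambda c_i/u$. As $U\ge\kappa u$ and $L\le K$,
$$n_i=O\Big(\frac{c_iK}u\Big(\frac\Lambda L+\sqrt{\frac\Lambda{\kappa L}}\Big)\Big).$$
Sum this over $i\ne w$. The remaining terms in (10) satisfy $U(\Lambda K+n_w)=O(\kappa\Lambda V)=O(KV\kappa\Lambda/L)$. Thus (10) is
$$O\Big(KV\Big(\frac{\kappa\Lambda}L+\sqrt{\frac{\kappa\Lambda}L}\Big)\ln(2/\eta)\Big).$$

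Finally, $\Lambda\le3r\lambda$ and $\ln(2/\eta)=O(r+\ln K)$, and in case (ii) we have $\kappa\lambda/L\le1$. In either case, the assumption that the epoch is large makes (10) smaller than $2^r$. ∎
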